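\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{Partition-wise Regression and Classification Without a True Partition:\\
MDL Is Consistent Exactly From Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partition-wise model is interpreted through its regions, so it matters whether a second sample would produce the same regions. Known consistency results assume that a true partition exists or that the number of splits is fixed. This paper studies smooth regression functions, for which there is no true partition and the number of selected regions diverges. A sharp dichotomy is proved for grids selected by minimum description length (MDL), with linear, logistic or probit submodels. With four or more predictors, the selected grid agrees with an oracle grid, region by region, outside a set of vanishing volume. With three or fewer, it approaches no deterministic sequence of grids. For general penalties, in every dimension, the partition is consistently estimated if and only if the number of change points per predictor is $o(n^{1/8})$.
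\end{abstract}

\section{Introduction}

\citet{CAL} cut the predictor space along a grid, fit a linear, logistic or probit model in each region, and choose the grid by the minimum description length (MDL) principle. They show that the change points are estimated consistently if the data come from such a model. The same premise underlies the theory of change point estimation \citep{Yao}, image segmentation \citep{AueLee} and lattice partition recovery \citep{Padilla}. In many applications it is doubtful. The strength of concrete, one of the examples of \citet{CAL}, presumably depends smoothly on its age and ingredients. The grid is then an approximation, and it becomes finer as the sample grows. Its regions are nevertheless reported and interpreted.

Two kinds of results are available for smooth regression functions. Risk bounds, such as those of \citet{Boysen} and \citet{ChatterjeeGoswami}, allow many regions but concern the fitted function. Results about the partition keep the number of splits fixed. The closest are the cube-root limit theorems of \citet{BuhlmannYu} and \citet{BanerjeeMcKeague} for one split point; the latter cover logistic responses and parametric submodels. These arguments rely on a well separated population minimum. With many change points there is no such separation, since sliding all of them by half a spacing replaces every region and leaves the risk unchanged to first order.

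This paper determines when the selected regions are nonetheless consistent. The answer for MDL depends only on the number $d$ of predictors. If $d\ge4$, the numbers of change points equal those of an oracle grid, apart from near ties, and the selected regions match the oracle regions outside a set of vanishing volume. If $d\le3$, no deterministic target is approached, and two independent samples give different partitions. Both statements follow from a necessary and sufficient condition on the penalty. The case $d=4$ is on the consistent side only because of the factor $\log n$ in the MDL penalty.

The proofs borrow from the theory of disordered systems. Comparing the cost of a slow deformation with the random gain from it is the argument of \citet{ImryMa}, made rigorous for spin systems by \citet{AizenmanWehr}. \citet{DEHP} localize minimal surfaces in a random environment by combining an exact shift invariance with concentration of the minimal energy, and that scheme is followed here. Regression data have no such invariance, so a main step is to construct an approximate one by coupling two samples. Deforming in two opposite directions is a device of \citet{Pfister}, and combining Sudakov's inequality with concentration is one of \citet{Talagrand}. The dimension four has a different origin here than in \citet{DEHP}. The change points of each predictor form a one-dimensional chain, and $d$ determines how many regions share each of them.

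Section~\ref{models} describes the models and Section~\ref{mdl} the criteria. Section~\ref{theory} states the results and Section~\ref{conclusion} discusses their scope. All proofs are in the Appendix.

\section{Partition-wise Models for Smooth Regression and Classification}
\label{models}

Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d., where $x_i$ has density $p$ on $[0,1]^d$ and $d$ is fixed. Given $x_i=x$, the response follows one of the models
\[
y\sim N(f(x),\sigma^2),\qquad P(y=1)=\frac{\exp f(x)}{1+\exp f(x)},\qquad P(y=1)=\Phi(f(x)).
\]
The functions $f$ and $p>0$ are infinitely differentiable on a neighborhood of the cube. Write $f_{ab}=\partial^2f/\partial x_a\partial x_b$. Every predictor is assumed to act nonlinearly, in the sense that
\begin{equation}\label{curv}
\int f_{bb}(x)^2\prod_{a\ne b}dx_a>0\qquad\text{for all $b$ and all $x_b\in[0,1]$.}
\end{equation}

A grid $G$ divides axis $b$ into $k_b$ intervals by change points $0=t_{0,b}<\dots<t_{k_b,b}=1$. Write $k=(k_1,\dots,k_d)$. The $R=\prod_bk_b$ products of these intervals are the \emph{regions} $C\in G$. A \emph{slab} is the union of the regions that share one interval. In each region, $f$ is fitted by an affine function. If $\ell(y,\eta)$ is the negative log-likelihood of $y$ when $f(x)=\eta$, the lack of fit is
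\[
\mathrm{NLL}(G)=\sum_{C\in G}\ \inf_{g\text{ affine}}\ \sum_{x_i\in C}\ell(y_i,g(x_i)).
\]

Two grids are compared by the volume that must be relabeled to turn one into the other,
\[
\dist(G,G')=1-\max\sum_{(C,C')}|C\cap C'|,
\]
where the maximum is over one-to-one matchings of some regions of $G$ with regions of $G'$. This is a metric. It is small only if most change points agree up to a small fraction of their spacing.

\section{Partition Selection Using MDL}
\label{mdl}

\subsection{The MDL Criterion}

Let $n_C$ and $n_{z,b}$ count the observations in region $C$ and in the $z$th slab of axis $b$. When every predictor has change points and every region has $d+1$ coefficients, the criterion of \citet{CAL} is, up to a constant,
\begin{equation}\label{MDL}
\mathrm{MDL}(G)=\sum_{b=1}^d\Big[\log_2k_b+\sum_{z=1}^{k_b}\log_2n_{z,b}\Big]
+\sum_{C\in G}\Big[\log_2R+\frac{d+1}2\log_2n_C\Big]+\mathrm{NLL}(G).
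\end{equation}
In the normal model $\sigma^2$ is unknown, and the last term is replaced by $\frac n2\log\{\mathrm{RSS}(G)/n\}$, where RSS is the residual sum of squares.

\subsection{General Penalties and the Oracle Grid}

Consider a penalty of about $\lambda=\lambda_n$ per region, where $c\log n\le\lambda\le n^{1-c}$ for some $c>0$. Regions of side $h$ have total approximation error of order $nh^4$ and total penalty of order $\lambda h^{-d}$. These are balanced by
\[
h=(\lambda/n)^{1/(d+4)},\qquad N=nh^4=\lambda h^{-d}.
\]
The candidate set $\cG$ consists of all grids whose intervals have lengths in $[h/K,Kh]$. Here $K$ is any fixed number exceeding a constant that depends only on the law of $(x,y)$. This restriction takes the place of the usual minimum span. It fixes the order of magnitude of the $k_b$ and leaves their values and the change points free.

Let $x_C$ be the center of $C$, and write its side lengths as $h\exp(v_{C,b})$. The penalties considered are
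\begin{equation}\label{pen}
\pen(G)=\lambda\sum_{C\in G}\{1+\pi_n(x_C,v_C)\}+N\psi_n(h^dR),
\end{equation}
where the deterministic smooth functions $\pi_n$ on $[0,1]^d\times\mathbb R^d$ and $\psi_n$ on $(0,\infty)$ tend to zero locally uniformly, as does each of their derivatives. The simplest example is $\pen(G)=\lambda R$. The estimator $\hat G$, with $\hat k$ intervals, is any measurable element of $\cG$ such that
\begin{equation}\label{est}
(\mathrm{NLL}+\pen)(\hat G)\le\inf_{\cG}(\mathrm{NLL}+\pen)+o_P(Nh^2+\sqrt N).
\end{equation}
The Appendix shows that a minimizer of \eqref{MDL} over $\cG$ is such an estimator, with
\begin{equation}\label{lam}
\lambda=\frac{3d+2+4\cdot1\{d=1\}}{d+4}\,\log_2n .
\end{equation}

Let $D(\eta,\eta')$ be the Kullback--Leibler divergence between the response laws at $\eta$ and $\eta'$, and let $g_C$ be the affine function minimizing $\int_CD(f,g)p$. The population criterion is
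\[
F(G)=n\sum_{C\in G}\int_CD(f,g_C)\,p+\pen(G)-\frac{d+1}2R .
\]
Its last term is the usual expected gain from estimating the coefficients. An \emph{oracle grid} $G^0(k)$ is a minimizer of $F$ among the grids in $\cG$ with $k$ intervals. Since integer vectors can be tied, define
\[
\cK_n(\varepsilon)=\Big\{k:\ F(G^0(k))\le\min_{\cG}F+\varepsilon Nh^2\Big\}.
\]
Near the optimum, one more or one fewer change point alters $F(G^0(k))$ by $O(Nh^2)$. Thus for small $\varepsilon$ this set contains only the optimal $k$ and its near ties.

\section{Large-Sample Theory}
\label{theory}

The assumptions of Sections~\ref{models} and~\ref{mdl} are in force throughout, and every result holds for all three response models.

\begin{theorem}\label{thm1}
Suppose $nh^8\to\infty$. For every sufficiently small $\varepsilon>0$, the set $\cK_n(\varepsilon)$ eventually has at most $2^d$ elements, and
\[
P\{\hat k\in\cK_n(\varepsilon)\}\to1,\qquad\dist\big(\hat G,G^0(\hat k)\big)\to0\quad\text{in probability.}
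\]
\end{theorem}

Barring near ties, the diverging numbers of change points are therefore selected exactly. The next theorem shows that the condition is necessary, whatever target is used.

\begin{theorem}\label{thm2}
(i) If $nh^8\to0$, then for every sequence $\varepsilon_n\to0$,
\[
\sup_GP\{\dist(\hat G,G)\le\varepsilon_n\}\to0,
\]
where the supremum is over all grids.

(ii) If $nh^8\not\to\infty$, there are no deterministic sets $\mathcal S_n$ of grids, of bounded size, such that $\min_{G\in\mathcal S_n}\dist(\hat G,G)\to0$ in probability.
\end{theorem}

By conditioning, (i) also holds with $G$ replaced by the estimate from an independent sample. Since $nh^8=(\lambda^8n^{d-4})^{1/(d+4)}$, the two theorems settle the question for MDL.

\begin{corollary}\label{cor}
Let $\hat G$ minimize \eqref{MDL} over $\cG$, with $\lambda$ given by \eqref{lam}. If $d\ge4$, the conclusions of Theorem~\ref{thm1} hold. If $d\le3$, those of Theorem~\ref{thm2} hold. The same is true when MDL also selects the coefficients within each region, provided that none of the $d+1$ coefficients of the tangent plane of $f$ vanishes anywhere on the cube.
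\end{corollary}

The threshold has a simple heuristic explanation. Moving the central change points by half a spacing requires stretching each interval by a relative amount of order $h$, which raises $F$ by about $Nh^2$. The move also alters the random part of the criterion by about $\sqrt N$. The first quantity dominates exactly when $Nh^4=nh^8\to\infty$.

The condition can be read as a trade-off. It says that the approximation error $h^4$ must be of larger order than $n^{-1/2}$. For $d\le3$, a penalty of the form \eqref{pen} thus gives reproducible regions only at a polynomial loss relative to the usual prediction rate $n^{-4/(d+4)}$. For $d\ge4$ there is no such conflict.

\section{Conclusion}
\label{conclusion}

The regions of a partition-wise model can be estimated consistently even when the model is only an approximation. Penalized likelihood does so exactly when there are $o(n^{1/8})$ change points per predictor, and MDL meets this condition exactly when $d\ge4$.

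The results concern global minimizers among grids of the balanced order of resolution, with all predictors acting nonlinearly. They are asymptotic, and for $d=4$ the quantity $nh^8$ grows only like $\log n$. Theorem~\ref{thm2} describes penalized likelihood and is not a minimax bound. It also leaves coarser summaries intact: by \eqref{apriori} below, the local density of change points is estimated consistently for all $d\ge2$.

\appendix
\section{Appendix}

Throughout, $n$ is large, bounds are uniform over $\cG$, and $a\lesssim b$ means $a=O(b)$. Put
\[
\nu=nh^d=\lambda h^{-4},\qquad H=h^{-1}\log n\lesssim N .
\]
Note that $h$ decays polynomially in $n$. The norm $\|\cdot\|$ is that of $L^2(p)$ for functions on the cube, and that of $L^2[0,1]$ for (tuples of) functions of one variable. All processes below are piecewise continuous in the change points, and measurability is not discussed further. Four standard results are used.

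\begin{itemize}
\item[(T1)] If $Y$ is a function of independent variables and $Y^{(i)}$ is its value after the $i$th is resampled, then $\Var Y\le\sum_iE(Y^{(i)}-Y)_+^2$ \citep[Theorem 3.1]{BLM}.
\item[(T2)] Let $\zeta$ have independent, centered, uniformly sub-Gaussian entries, let $A$ have zero diagonal, and let $t\ge1$. With probability at least $1-4\exp(-t)$, $|a^\top\zeta|\lesssim|a|\sqrt t$ and $|\zeta^\top A\zeta|\lesssim\|A\|_F\sqrt t+\|A\|_{\rm op}t$. These are the Hoeffding and Hanson--Wright inequalities; see \citet{RV}.
\item[(T3)] Let $S$ be the supremum of the absolute centered sums of $n$ i.i.d.\ terms over a class of functions with envelope $U$. For a VC class, $\|S\|_{L^q}\le c_q\|(\sum_iU_i^2)^{1/2}\|_{L^q}$, with $c_q$ depending only on $q$ and the VC index. For any class, $ES\lesssim\sqrt n\|U\|_2\int_0^1\{1+\log N_{[\,]}(\epsilon\|U\|_2)\}^{1/2}d\epsilon$, with $L^2$ bracketing numbers \citep[Theorems 2.14.1 and 2.14.2]{VW}.
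\item[(T4)] If $X_1,\dots,X_m$ are centered and jointly normal with $E(X_j-X_l)^2\ge a^2$ for $j\ne l$, then $E\min_jX_j\le-ca\sqrt{\log m}$ for a universal $c>0$ \citep[Theorem 13.4]{BLM}.
\end{itemize}

\section*{Preliminary Lemmas}

In each model, $\ell(y,\eta)=\alpha(\eta)-y\beta(\eta)$ up to a term free of $\eta$, and $\ell$ is convex in $\eta$. Let $\mu(\eta)$ and $V(\eta)$ be the mean and variance of the response. Then $\alpha'=\mu\beta'$, and the Fisher information is $\iota=\mu'\beta'=V\beta'^2$. The errors $\zeta_i=\{y_i-\mu(f(x_i))\}/\sqrt{V(f(x_i))}$ are uniformly sub-Gaussian given the design, and on a region $C$,
\[
\ell(y,g_C)-\ell(y,f)=D(f,g_C)+\zeta w_C,\qquad w_C=\sqrt{V(f)}\,\{\beta(f)-\beta(g_C)\}.
\]
Let $w_G=\sum_Cw_C1_C$. On $C$, use the local coordinates $u\in[-\frac12,\frac12]^d$ given by $x_b=x_{C,b}+h\exp(v_{C,b})u_b$. Put
\[
m_C(x)=\sqrt{\iota(f(x))}\,(1,u)^\top,\qquad\Gamma_C=\int_Cm_Cm_C^\top p,\qquad\Pi_C(x,x')=m_C(x)^\top\Gamma_C^{-1}m_C(x').
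\]
The random part of the criterion will be $W(G)=\sum_{C\in G}W_C$, where
\[
W_C=\sum_{x_i\in C}w_C(x_i)\zeta_i-\frac1{2n}\sum_{i\ne j:\ x_i,x_j\in C}\Pi_C(x_i,x_j)\zeta_i\zeta_j .
\]

\begin{lemma}\label{cell}
The quantities $h^{-2}(g_C-f)$, $h^{-2}w_C$ and $h^d\Pi_C$ are smooth functions of $(x_C,v_C,h)$ and the local coordinates, up to and including $h=0$. With $v=v_C$ and with $f$ and its derivatives evaluated at $x_C$,
\begin{equation}\label{wform}
w_C=h^2\sqrt{\iota(f)}\Big[\frac12\sum_bf_{bb}\exp(2v_b)\Big(u_b^2-\frac1{12}\Big)+\sum_{a<b}f_{ab}\exp(v_a+v_b)u_au_b\Big]+O(h^3).
\end{equation}
Moreover,
\begin{equation}\label{Fform}
F(G)/N=\sum_{C\in G}|C|\,L_n(x_C,v_C)+\psi_n(h^dR),
\end{equation}
where $L_n$ converges locally uniformly, with each of its derivatives, to
\[
L(x,v)=\frac{\iota(f)p}2\Big[\sum_b\frac{f_{bb}^2}{720}\exp(4v_b)+\sum_{a<b}\frac{f_{ab}^2}{144}\exp(2v_a+2v_b)\Big]+\exp\Big(-\sum_bv_b\Big).
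\]
\end{lemma}

\begin{proof}
Write an affine $g$ as the tangent plane of $f$ at $x_C$ plus $h^2(1,u)\gamma$, with $\gamma\in\mathbb R^{d+1}$. By Taylor's formula, $h^{-2}(g-f)$ is smooth in $(\gamma,x_C,v,h,u)$. Also $D(\eta,\eta+s)/s^2$ is smooth and equals $\iota(\eta)/2$ at $s=0$. Hence $h^{-4}|C|^{-1}\int_CD(f,g)p$ is smooth, is convex in $\gamma$, and at $h=0$ is quadratic in $\gamma$ with positive definite Hessian. By the implicit function theorem its minimizer is smooth. At $h=0$, minimizing removes the affine part of the quadratic Taylor term of $f$, which gives \eqref{wform}. The formula for $L$ follows from $\int(u_b^2-\frac1{12})^2=\frac1{180}$, $\int u_a^2u_b^2=\frac1{144}$ and $\lambda=N|C|\exp(-\sum_bv_b)$. Finally, $h^{-d}\Gamma_C$ is smooth and uniformly positive definite.
\end{proof}

Tile $[0,1]^d$ with cubes $B$ of side comparable to $h$, and let $B^+$ be the $2Kh$-neighborhood of $B$ in the maximum norm. Define
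\[
Z_B=1+\nu^{-1/2}\max_{j=0,1,2}\ \sup_{\text{boxes }A\subset B^+}\Big|\sum_i\zeta_i^j1_A(x_i)-nE\zeta^j1_A\Big| .
\]
By (T3) and Rosenthal's inequality, each moment of $Z_B$ is bounded uniformly in $B$ and $n$. Hence $\max_BZ_B\le h^{-1/2}$ with probability tending to one. In particular every region of every candidate grid then holds a number of observations comparable to $\nu$. Let $Z_C=Z_B$ for the cube containing $x_C$. Since a cube meets $O(1)$ regions of a grid, $\sup_G\sum_{C\in G}Z_C^q=O_P(h^{-d})$ for every $q$.

Call a function $a$ on a box $A\subset B^+$ \emph{$h$-smooth} if its derivatives of order $j$ are $O(h^{-j})$ for $0\le j\le d$. Integration by parts in each coordinate gives
\begin{equation}\label{KH}
\Big|\sum_{x_i\in A}a(x_i)\zeta_i^j-nE\,a\zeta^j1_A\Big|\lesssim\sqrt\nu\,Z_B,\qquad j=0,1,2 .
\end{equation}

\begin{lemma}\label{expand}
One has $|W_C|\lesssim\lambda Z_C^2$ and, uniformly over $\cG$,
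\[
(\mathrm{NLL}+\pen)(G)-\sum_i\ell(y_i,f(x_i))=F(G)+W(G)+O_P(Nh^2/\sqrt\lambda).
\]
\end{lemma}

\begin{proof}
Fix $C$ and write $Z=Z_C$. Put $S=\sum_{x_i\in C}m_C(x_i)\zeta_i=O(\sqrt\nu Z)$ and $\Lambda(\gamma)=\sum_{x_i\in C}\ell(y_i,g_C(x_i)+(1,u_i)\gamma)$. The derivative of $\ell(y,\cdot)$ at $g_C$ is
\[
\{\mu(g_C)-\mu(f)\}\beta'(g_C)-\zeta\sqrt{V(f)}\,\beta'(g_C).
\]
The first term is $h^2$ times an $h$-smooth function, and it integrates to zero against $(1,u)p$ by the definition of $g_C$. The factor multiplying $-\zeta$ is $\sqrt{\iota(f)}$ plus $h^2$ times an $h$-smooth function. So \eqref{KH} gives, for $|\gamma|\le1$,
\[
\nabla\Lambda(0)=-S+O(h^2\sqrt\nu Z),\qquad\nabla^2\Lambda(\gamma)=n\Gamma_C+O\big(\nu h^2+\nu|\gamma|+\sqrt\nu Z\big).
\]
When $Z\le h^{-1/2}$, convexity shows that the minimizer of $\Lambda$ is $O(Z/\sqrt\nu)$, and that
\[
\min\Lambda=\Lambda(0)-\tfrac12S^\top(n\Gamma_C)^{-1}S+O(h^2Z^2+Z^3/\sqrt\nu).
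\]
By \eqref{KH}, the terms with $i=j$ in $S^\top(n\Gamma_C)^{-1}S$ sum to $d+1+O(Z/\sqrt\nu)$, and the sum of $D(f,g_C)$ over the observations in $C$ is $n\int_CD(f,g_C)p+O(h^4\sqrt\nu Z)$. As $\sqrt\nu=\sqrt\lambda h^{-2}$, every error is $O(h^2\sqrt\lambda Z^3)$. Summing over $C$ gives the expansion. The same estimates give $|W_C|\lesssim\sqrt\lambda Z+Z^2$.
\end{proof}

For $\cA\subset\cG$ let $M(\cA)=\inf_{\cA}(F+W)$, and let $M=M(\cG)$. Lemma~\ref{expand} and \eqref{est} give
\begin{equation}\label{near}
(F+W)(\hat G)=M+o_P(Nh^2+\sqrt N).
\end{equation}

\begin{lemma}\label{var}
There is a constant $c_1$ such that $\Var M(\cA)\le c_1N$ for every nonempty deterministic $\cA$. Suppose further that $w$ is deterministic, that each cube $B$ splits into $O(1)$ boxes on which $h^{-2}w$ is $h$-smooth, and that $\sup_{G\in\cA}\|w_G-w\|=o(h^2)$. Then
\[
\Var\Big\{M(\cA)-\sum_iw(x_i)\zeta_i\Big\}=o(N).
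\]
\end{lemma}

\begin{proof}
By \eqref{KH}, the terms involving observation $i$ in the quadratic part of $W(G)$ total
\begin{equation}\label{infl}
O\big(|\zeta_i|\,Z^{(-i)}/\sqrt\nu\big)\quad\text{uniformly in $G$,}
\end{equation}
where $Z^{(-i)}$ is $Z_B$ for the cube containing $x_i$, computed from the other observations. Their contribution to the bound (T1) is $O(n/\nu)=O(N/\lambda)=o(N)$. The linear part contributes $O(nh^4)=O(N)$, which proves the first claim.

For the second, bound the increase under resampling by its value at an arbitrarily good minimizer for the original sample. The linear part then contributes at most a constant times
\[
E\sup_{G\in\cA}\sum_i\zeta_i^2(w_G-w)^2(x_i)+n\sup_{G\in\cA}\|w_G-w\|^2 .
\]
By \eqref{KH}, this is $o(N)+O(h^4\sqrt\nu\,h^{-d})=o(N)$.
\end{proof}

\begin{lemma}\label{unif}
Consider a deterministic family of pairs $(G,\cC)$, where $G\in\cG$ and $\cC$ is either the set of regions in $O(1)$ slabs of $G$ or its complement. For the regions that occur, let $a_C(x)$ and $b_C(x,x')$ be deterministic functions whose values at fixed points are $O(n)$-Lipschitz in the corners of $C$. Suppose $|a_C|\lesssim h^2\omega_C$ and $|b_C|\lesssim h^{-d}\omega_C$, where $\omega_C\lesssim\omega$ and $\sum_{C\in\cC}\omega_C^2\lesssim\Upsilon$. Then, with probability tending to one, all pairs in the family satisfy
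\[
\Big|\sum_{C\in\cC}\Big\{\sum_{x_i\in C}a_C(x_i)\zeta_i+\frac1n\sum_{i\ne j:\ x_i,x_j\in C}b_C(x_i,x_j)\zeta_i\zeta_j\Big\}\Big|\lesssim\sqrt{\lambda\Upsilon H}+\omega H+1 .
\]
If all $a_C$ vanish, the factor $\lambda$ may be omitted. In particular, $\sup_{\cG}|W|\lesssim\sqrt{NH}$ with probability tending to one.
\end{lemma}

\begin{proof}
Condition on a design with $O(\nu)$ points in every $B^+$. Classify the pairs by $k$, by the indices of the regions in $\cC$, by the position of each change point among the observed coordinates, and by its value to precision $n^{-5}$. There are $\exp O(H)$ classes. Within a class the sum varies by $O(n^{-4}(1+\sum_i|\zeta_i|)^2)=o_P(1)$.

For one representative, the linear coefficients have squared norm $O(\nu h^4\Upsilon)=O(\lambda\Upsilon)$. The matrix of the quadratic form is block diagonal, with blocks of size $O(\nu)$ and entries $O(\omega_C/\nu)$. Its squared Frobenius norm is $O(\Upsilon)$ and its operator norm is $O(\omega)$. Apply (T2) with $t$ a large multiple of $H$, and take a union bound. For $W$ itself, take $\omega_C=1$ and $\Upsilon=h^{-d}$.
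\end{proof}

The next lemma is the approximate invariance. It says that the noise attached to a selected grid reappears, in a second sample, attached to a deformed copy of that grid.

A \emph{deformation} is a deterministic map $\phi(x)=(\phi_1(x_1),\dots,\phi_d(x_d))$ with the following properties. Each $\phi_b$ is defined on $[0,1]$ minus $O(1)$ open intervals of length $O(h)$, called \emph{windows}. It is strictly increasing, fixes $0$ and $1$, and is Lipschitz on each piece of its domain. It satisfies $\phi_b(t)-t=O(h)$ and $\phi_b'-1=O(\omega)$, and $\phi_b'=1$ outside $O(1)$ intervals of length $O(h/\omega)$. Here $\omega\ge h$ and
\begin{equation}\label{omega}
\omega\log n\,\{1+1/(h\sqrt N)\}\to0 .
\end{equation}
The choice $\omega=h$ always satisfies \eqref{omega}. A grid $G'$ \emph{follows} $G$ if, for every interval $I$ of $G$ on axis $b$ that meets no window, $\phi_b(I)$ is an interval of $G'$.

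\begin{lemma}\label{couple}
Given a deformation, the sample $\cD$ can be coupled with a sample $\cD'$ of the same law so that the following holds. If $G,G'\in\cG$ are functions of $\cD$ and $G'$ follows $G$, then the process $W'$ computed from $\cD'$ satisfies
\[
W'(G')=W(G)+o_P(\sqrt N)+\Xi .
\]
Here $\Xi=0$ if there are no windows, and $\Xi=O_P(\min\{Nh,\sqrt N+H\})$ in general. If $G'$ is defined only on an event determined by $\cD$, the statement holds on that event.
\end{lemma}

\begin{proof}
\emph{The coupling.} Treat the observations independently. Keep observation $i$ with probability $\kappa(x_i)$, where
\[
\kappa(x)=\min\Big\{1,\ p(\phi(x))\prod_b\phi_b'(x_b)\big/p(x)\Big\}
\]
on the domain of $\phi$ and $\kappa=0$ elsewhere. If it is kept, set $x_i'=\phi(x_i)$. In the normal model set $\zeta_i'=\zeta_i$, and in the binary models generate $y_i$ and $y_i'$ from a common uniform variable. The kept points have a sub-density bounded by $p$. If the observation is not kept, draw $x_i'$ from the normalized remainder and draw a fresh response. Then $\cD'$ has the law of $\cD$.

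An observation is discarded with probability $O(h)$, and for a kept one $E\{(\zeta_i'-\zeta_i)^2\mid x_i\}=O(h)$. A centered function of a binary response is a multiple of $\zeta$. Hence, in all three models and for bounded $a$,
\begin{equation}\label{cond}
E\{a(x_i')\zeta_i'\mid\cD\}=\bar\kappa(x_i)\,a(\phi(x_i))\,\zeta_i,\qquad\bar\kappa=\kappa\{1+O(h)\},
\end{equation}
with $\bar\kappa$ deterministic.

\emph{Regular regions.} Call $C\in G$ regular if none of its intervals meets a window. Put $\omega_C=\omega$ if one of its intervals meets an interval on which $\phi_b'$ may differ from $1$, and $\omega_C=h$ otherwise. Then
\begin{equation}\label{omsum}
\sum_C\omega_C^2\lesssim\omega h^{1-d}.
\end{equation}
For $x$ in a regular region, $\bar\kappa(x)=1+O(\omega_C)$. Passing from $(C,x)$ to $(\phi C,\phi x)$ changes $x_C$, $v_C$ and $u$ by $O(\omega_C)$. By Lemma~\ref{cell},
\begin{align*}
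\bar\kappa(x)w_{\phi C}(\phi x)-w_C(x)&=O(h^2\omega_C),\\
\bar\kappa(x)\bar\kappa(x')\Pi_{\phi C}(\phi x,\phi x')-\Pi_C(x,x')&=O(h^{-d}\omega_C).
\end{align*}
Let $\Delta=\sum_{C\text{ regular}}(W'_{\phi C}-W_C)$. The new observations are independent given $\cD$. So \eqref{cond} shows that $E(\Delta\mid\cD)$ is a sum of the kind in Lemma~\ref{unif}. It is therefore $O_P(\sqrt{N\omega\log n}+\omega H+1)$, which is $o_P(\sqrt N)$ by \eqref{omega}.

Given $\cD$, the linear part of $\Delta$ is a constant plus $\sum_ia(x_i')\zeta_i'$, with $|a|\lesssim h^2$. Bound the conditional variance of each term by its mean square distance from $a(\phi x_i)\zeta_i$, read as zero off the domain of $\phi$. The expected conditional variance is then $O(nh^5)=o(N)$. For the quadratic part, (T1) applied conditionally and \eqref{infl} applied to $\cD'$ give expected conditional variance $O(N/\lambda)$. Thus $\Delta=o_P(\sqrt N)$.

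\emph{Other regions.} The remaining regions of $G$ and of $G'$ form $O(1)$ slabs, lying in $O(1)$ deterministic strips of width comparable to $h$. It suffices to bound $\sum W_C$ over such regions uniformly in the grid, since both samples have the same law. The bound $|W_C|\lesssim\lambda Z_C^2$ gives $O_P(\lambda h^{1-d})=O_P(Nh)$.

Alternatively, Lemma~\ref{unif} bounds the quadratic part by $O_P(\sqrt{h^{1-d}H}+H)=O_P(\sqrt N+H)$, as $\lambda\gtrsim\log n$. The linear part is an empirical process whose envelope is a multiple of $h^2|\zeta|$ on the strips and has $L^2$ norm of order $h^{5/2}$. Specify the slabs by their indices and each change point to precision $\epsilon^2h$. This determines the function up to $O(\epsilon^2h^2|\zeta|)$, except on a fraction $O(\epsilon^2)$ of the strips. The bracketing entropy at relative size $\epsilon$ is therefore $O(h^{-1}\log(2/\epsilon))$. By (T3), the linear part is $O_P(\sqrt n\,h^{5/2}h^{-1/2})=O_P(\sqrt N)$.
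\end{proof}

It remains to describe $F$. For a tuple $v=(v_1,\dots,v_d)$ of bounded functions on $[0,1]$, write $v(x)=(v_1(x_1),\dots,v_d(x_d))$ and
\[
J_n(v)=\int L_n(x,v(x))\,dx+\psi_n\Big(\prod_b\int_0^1\exp(-v_b)\Big).
\]

\begin{lemma}\label{cont}
On any fixed set $\{\max_b\sup|v_b|\le r\}$, the second derivative of $J_n$ in a direction $\xi$ is comparable to $\|\xi\|^2$ for large $n$. There is a critical point $v^*$ of $J_n$, each of whose derivatives is bounded uniformly in $n$, with $|v_b^*|\le\log K_0$. The constant $K_0$ depends only on the law of $(x,y)$.
\end{lemma}

\begin{proof}
Every term of $L$ is convex in $v$. By \eqref{curv}, the terms in $\exp(4v_b)$ alone give a second derivative of at least $c\|\xi\|^2$. The contributions of $L_n-L$ and $\psi_n$ are $o(1)\|\xi\|^2$. This proves the first claim, and shows that $J_n$ has a unique minimizer $v^*$ on the set.

From $J_n(v^*)\le J_n(0)$ one gets $\int\exp(4v_b^*)\lesssim1$ and $\prod_b\int\exp(-v_b^*)\lesssim1$. By Jensen's inequality each $\int\exp(-v_b^*)$ is then comparable to $1$. The constants do not depend on $r$. The $L^2$ gradient of $J_n$ in $v_b$, at the point $t$, is the value at $z=v_b^*(t)$ of a smooth function of the form
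\[
a_1(t)\exp(4z)+a_2(t)\exp(2z)-a_3\exp(-z)+o(1).
\]
Here $a_1$ and $a_3$ are comparable to $1$ and $0\le a_2\lesssim1$, again with constants free of $r$, and the $o(1)$ holds with all derivatives. This function has $z$-derivative bounded away from zero, and it changes sign in an interval $[-\log K_0,\log K_0]$ not depending on $r$. Take $r>\log K_0$. The optimality condition forces $v_b^*(t)$ to be the zero. The implicit function theorem bounds its derivatives.
\end{proof}

From now on $K\ge4K_0$. Define
\[
\rho_b=\exp(-v_b^*),\qquad\theta_b(t)=h^{-1}\int_0^t\rho_b,\qquad k_b^*=\theta_b(1).
\]
Thus $\theta_b(t)$ is the ideal, non-integer, number of intervals in $[0,t]$. For an interval $I$ on axis $b$, let $\theta_b(I)$ be the increment of $\theta_b$ over $I$, and call $e_I=\log\theta_b(I)$ its \emph{strain}. The strain of a grid is the tuple $e=(e_1,\dots,e_d)$ of step functions with these values. An interval with $|e_I|\le\log2$ has length in $[2h/K,Kh/2]$. By definition,
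\begin{equation}\label{count}
j=h^{-1}\int_0^{t_{j,b}}\rho_b\exp(-e_b).
\end{equation}
Let $\cE(e)=J_n(v^*+e)-J_n(v^*)$, which is comparable to $\|e\|^2$ by Lemma~\ref{cont}.

\begin{lemma}\label{energy}
There are constants $c_n$ such that, uniformly over $\cG$,
\begin{equation}\label{FE}
F(G)/N=c_n+\cE(e)+O(h^2\|e\|)+o(h^2).
\end{equation}
With probability tending to one, the strain $\hat e$ of $\hat G$ satisfies, for a constant $c_2$,
\begin{equation}\label{apriori}
\|\hat e\|^2\le\delta_n:=c_2\big(h^2+\sqrt{H/N}\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\tilde e_C=v_C-v^*(x_C)$, and let $\tilde e$ be the corresponding tuple of step functions. The midpoint rule gives $\tilde e=e+O(h^2)$. With $\tilde L(x,s)=L_n(x,v^*(x)+s)$, it also gives
\[
\sum_C|C|\tilde L(x_C,\tilde e_C)=\int\tilde L(x,\tilde e(x))\,dx-\frac{h^2}{24}\sum_C|C|\sum_b\exp(2v_{C,b})\,\partial_{x_b}^2\tilde L(x_C,\tilde e_C)+O(h^3).
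\]
The double sum differs by $O(\|e\|+h)$ from a constant not depending on $G$. By \eqref{count}, $h^dR=\prod_b\int\exp(-v_b^*-e_b)$. Replacing $e$ by $\tilde e$ here changes $\psi_n$ by $o(h^2)$, because $\psi_n'\to0$. Finally $\cE(\tilde e)-\cE(e)=O(h^2\|e\|+h^4)$, since $v^*$ is critical. Together with \eqref{Fform}, this proves \eqref{FE}.

The grid with $\lceil k_b^*\rceil$ intervals of equal $\theta_b$-length on each axis has strain $O(h)$. Compare $\hat G$ with it, using \eqref{near}, \eqref{FE} and $\sup|W|\lesssim\sqrt{NH}$, to obtain \eqref{apriori}.
\end{proof}

\section*{Proof of Theorem~\ref{thm1}}

Here $Nh^4\to\infty$, so that
\begin{equation}\label{regime}
\sqrt N+H=o(Nh^2),\qquad\delta_n=o(h).
\end{equation}
Any grid with $\|e\|^2=o(h)$ has $\sup|e|=o(1)$, since its intervals have length at least $h/K$.

Let $\langle\cdot,\cdot\rangle$ be the second derivative of $J_n$ at $v^*$. It is an inner product uniformly equivalent to that of $L^2$. Put $T_{b,t}(e)=\int_0^t\rho_be_b$. To make $\langle\cdot,\cdot\rangle$ explicit, let $z_*=\prod_b\int\rho_b$ and
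\begin{gather*}
A(e)=\prod_b\int\rho_b\exp(-e_b)-z_*,\qquad A_1(e)=\sum_bT_{b,1}(e)\prod_{a\ne b}\int\rho_a,\\
\chi(s)=\psi_n(z_*+s)-\psi_n(z_*)-\psi_n'(z_*)s .
\end{gather*}
Let $q(x,\cdot)$ be the function $s\mapsto L_n(x,v^*(x)+s)+\psi_n'(z_*)\prod_b\rho_b(x_b)\exp(-s_b)$ minus its first-order Taylor polynomial at $0$, and let $Q(x)$ be its Hessian at $0$. As $v^*$ is critical,
\begin{equation}\label{hess}
\cE(e)=\int q(x,e(x))\,dx+\chi(A(e)),\qquad\langle e,\xi\rangle=\int e^\top Q\xi\,dx+\chi''(0)A_1(e)A_1(\xi).
\end{equation}

\begin{lemma}\label{tilt}
Let $\xi=\xi_n$ be a deterministic tuple with uniformly bounded supremum and total variation, such that each $z_b=T_{b,1}(\xi)$ is an integer. Then
\[
\langle\hat e/h,\xi\rangle+\tfrac12\langle\xi,\xi\rangle\ge-o_P(1).
\]
\end{lemma}

\begin{proof}
Work on the event \eqref{apriori} and write $e=\hat e$. The plan is to add $h\xi$ to the strain, which changes $k$ to $k-z$.

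\emph{The deformation.} On axis $b$, place one window of length $c_3h$ centered at $a_b\in[\frac13,\frac23]$. Let $\eta_b$ be the largest $|e_I|$ among the intervals meeting it. The integral of $\eta_b^2$ over $a_b$ is $O(\|e\|^2)$. By Fubini's theorem and \eqref{regime}, $a_b$ can be chosen deterministically so that $\eta_b^2=o_P(h)$. Outside the window, define $\phi_b$ by
\[
\theta_b(\phi_b(t))=\theta_b(t)+T_{b,t}(\xi)-z_b1\{t>a_b\}.
\]
For a large constant $c_3$ this is a deformation with $\omega=h$, since $\phi_b'(t)=\rho_b(t)\{1+h\xi_b(t)\}/\rho_b(\phi_b(t))$.

If $I$ misses the window, then $\phi_b(I)$ has strain $e_I+h\bar\xi_I+O(h^2)$, where $\bar\xi_I$ is the $\rho_b$-weighted mean of $\xi_b$ on $I$. Suppose $r$ intervals meet the window; then $|z_b|<r\lesssim1$ if $c_3$ is large. The images of the other intervals leave a gap of $\theta_b$-length $r-z_b+O(\eta_b+h)$. Fill it with $r-z_b$ intervals of equal strain, which is $O(\eta_b+h)$. This gives a grid $G'\in\cG$ that follows $\hat G$. Call its strain $e'$.

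\emph{The change in $\cE$.} We claim that
\begin{equation}\label{dE}
\cE(e')-\cE(e)=h\langle e,\xi\rangle+\tfrac12h^2\langle\xi,\xi\rangle+o_P(h^2).
\end{equation}
Both $q(x,s)$ and its $x$-derivatives are $O(|s|^2)$. The slabs at the windows therefore contribute $O(h\sum_b\eta_b^2+h\|e\|^2+h^3)=o_P(h^2)$ to the integrals of $q$ for both grids. On the union $\Omega$ of the regular regions, a change of variables with Jacobian $1+O(h)$ and Taylor's formula give
\[
\int_{\phi\Omega}q(x,e')-\int_\Omega q(x,e)=\int_\Omega\Big(h\,e^\top Q\bar\xi+\frac{h^2}2\bar\xi^\top Q\bar\xi\Big)+O\big(h\|e\|^2+h^2\|e\|+h^3\big).
\]
The error is $o(h^2)$. Extending the last integral to the whole cube costs $O(h^2\sup|e|+h^3)=o(h^2)$. Bounded variation gives $\|\bar\xi-\xi\|^2=O(h)$, so replacing $\bar\xi$ by $\xi$ also costs $o(h^2)$.

For the remaining term of \eqref{hess}, $A(e)=-A_1(e)+O(\|e\|^2)$, while by \eqref{count},
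\[
A(e')-A(e)=h^d\Big\{\prod_b(\hat k_b-z_b)-\prod_b\hat k_b\Big\}=-hA_1(\xi)+O(h\|e\|+h^2).
\]
Hence $\chi(A)$ changes by $\chi''(0)\{hA_1(e)A_1(\xi)+\frac12h^2A_1(\xi)^2\}+o(h^2)$. This proves \eqref{dE}.

\emph{Comparison of the two samples.} Let $M'$ be the analogue of $M$ for the coupled sample. By Lemma~\ref{couple}, \eqref{near}, \eqref{FE}, \eqref{regime} and \eqref{dE},
\[
M'\le F(G')+W'(G')=M+Nh^2\big\{\langle e/h,\xi\rangle+\tfrac12\langle\xi,\xi\rangle+o_P(1)\big\}.
\]
But $M$ and $M'$ have the same law, with variance $O(N)$ by Lemma~\ref{var}. So $M'-M=O_P(\sqrt N)=o_P(Nh^2)$, and the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm1}]
\emph{Step 1: admissible directions.} Let $\gamma_{b,t}$ represent $T_{b,t}$ in the inner product $\langle\cdot,\cdot\rangle$. By \eqref{hess}, the operator of this inner product is the sum of two parts. One multiplies the $a$th component by the smooth function $\int Q_{aa}\prod_{a'\ne a}dx_{a'}$, which is bounded away from zero. The other is an integral operator with a uniformly smooth kernel. Since $\|\gamma_{b,t}\|\lesssim1$, solving for the first part shows that $\gamma_{b,t}$ has uniformly bounded supremum and variation.

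For $y\in\mathbb R^d$, let $\xi[y]$ be the element of the span of $\gamma_{1,1},\dots,\gamma_{d,1}$ with $T_{b,1}(\xi[y])=y_b$ for all $b$. The Gram matrix of these $d$ elements is uniformly nondegenerate, because the $T_{b,1}$ act on different components. Thus $|y|_*^2=\langle\xi[y],\xi[y]\rangle$ is comparable to $|y|^2$. Let $P_0$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto the common kernel of the $T_{b,1}$. The tuples $P_0\gamma_{b,t}$, and $\xi[y]$ for bounded $y$, have uniformly bounded supremum and variation.

For a grid with $\|e\|^2=o(h)$, \eqref{count} gives, uniformly in $j$,
\begin{equation}\label{phase}
\theta_b(t_{j,b})-j=T_{b,t_{j,b}}(e/h)+o(1),\qquad\text{and hence}\qquad e/h=\xi[k^*-k+o(1)]+P_0e/h .
\end{equation}

\emph{Step 2: the estimator.} Put $\hat y=k^*-\hat k$. Lemma~\ref{tilt} with $\xi=\xi[z]$ gives $|\hat y+z|_*^2\ge|\hat y|_*^2-o_P(1)$ for each fixed $z\in\mathbb Z^d$. Taking for $z$ the unit vectors and their negatives shows that $|\hat y|$ is bounded by a constant with probability tending to one. Taking all $z$ in a large bounded set then gives
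\begin{equation}\label{closest}
|k^*-\hat k|_*^2\le\min_{k\in\mathbb Z^d}|k^*-k|_*^2+o_P(1).
\end{equation}
Next apply Lemma~\ref{tilt} with $\xi=\pm\tau P_0\gamma_{b,t}$, for fixed $\tau>0$. It gives $|T_{b,t}(P_0\hat e/h)|\le O(\tau)+o_P(1)$. Since $\tau$ is arbitrary,
\begin{equation}\label{pinned}
T_{b,t}(P_0\hat e/h)\to0\quad\text{in probability, for all $b$ and $t$.}
\end{equation}

\emph{Step 3: a reference grid.} Let $y=k^*-k$ be bounded. The function $\Theta_b(t)=\theta_b(t)-T_{b,t}(\xi[y])$ increases from $0$ to $k_b$, with slope comparable to $1/h$. Let $G_k$ be the grid with change points $\Theta_b^{-1}(j)$.

Let $G$ be any grid with $k$ intervals and $\|e\|^2=o(h)$, and let $t$ lie in its $j$th interval on axis $b$. By \eqref{phase} and $\sup|e|=o(1)$,
\[
\Theta_b(t_{i,b})-i=T_{b,t}(P_0e/h)+o(1),\qquad i=j-1,\,j .
\]
Matching the regions of $G$ and $G_k$ that have the same indices gives
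\begin{equation}\label{distb}
\dist(G,G_k)\lesssim\sum_b\int_0^1\min\{1,|T_{b,t}(P_0e/h)|\}\,dt+o(1).
\end{equation}
By \eqref{pinned} and dominated convergence, $\dist(\hat G,G_{\hat k})\to0$ in probability.

\emph{Step 4: the oracle.} The strain of $G_k$ is $h\xi[y]+o(h)$ in $L^2$. By \eqref{FE}, $F(G_k)/N=c_n+\frac12h^2|y|_*^2+o(h^2)$. Conversely, any grid with $F/N\le c_n+O(h^2)$ has $\|e\|=O(h)$. By \eqref{phase}, its $k^*-k$ is bounded, and
\[
F(G)/N=c_n+\tfrac12h^2\big\{|k^*-k|_*^2+\langle P_0e/h,P_0e/h\rangle\big\}+o(h^2).
\]
For $G=G^0(k)$, comparison with $G_k$ forces $\|P_0e/h\|\to0$. So $\dist(G^0(k),G_k)\to0$ by \eqref{distb}, uniformly for bounded $k^*-k$. With Step 3, this proves the claim about $\dist(\hat G,G^0(\hat k))$.

It also follows that $F(G^0(k))/N=c_n+\frac12h^2|k^*-k|_*^2+o(h^2)$. Hence \eqref{closest} gives $P\{\hat k\in\cK_n(\varepsilon)\}\to1$. Moreover, $|k^*-k|_*^2$ is within $2\varepsilon+o(1)$ of its minimum over $\mathbb Z^d$ for every $k\in\cK_n(\varepsilon)$. Suppose two distinct members $k,k'$ were congruent modulo $2$. By the parallelogram law, their integer midpoint would improve on the average of their values by $|k-k'|_*^2/4\gtrsim1$. This is impossible for small $\varepsilon$, so there are at most $2^d$ members.
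\end{proof}

\section*{Proof of Theorem~\ref{thm2}}

The idea is that a grid which attracts $\hat G$ has many shifted copies that are equally good on average. Their noise terms differ, so one of them is better in the sample.

\begin{proof}
Suppose that, along a subsequence on which $Nh^4$ is bounded, there are deterministic grids $G^\circ$ with
\begin{equation}\label{attract}
P\{\dist(\hat G,G^\circ)\le\varepsilon_n\}\ge p_0>0,\qquad\varepsilon_n\to0 .
\end{equation}
After doubling $\varepsilon_n$, one may assume $G^\circ\in\cG$. Passing to a further subsequence, one of the following holds:
\[
\text{(a) }Nh^2\to0;\qquad\text{(b) }Nh^2\gtrsim1\text{ and }Nh^4\to0;\qquad\text{(c) }Nh^4\text{ has a limit in }(0,\infty).
\]
In each case the error in \eqref{near} is $o_P(\sqrt N)$.

If two grids in $\cG$ are at distance $o(1)$, then, outside regions of total volume $o(1)$, matched regions have symmetric difference $o(h^d)$. Their corners are then within $o(h)$ of each other. By Lemma~\ref{cell},
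\begin{equation}\label{wclose}
\|w_{\hat G}-w_{G^\circ}\|=o(h^2)\quad\text{on the event in \eqref{attract}.}
\end{equation}

\emph{Step 1: shifts of the first axis.} Fix an integer $m$ and put $\tau=1/(4K)$. For $i=0,\dots,2^m$, choose an interval in $(0,1)$, called a \emph{zone}, lying within $2^{-m}/10$ of $i2^{-m}$. For $j=1,\dots,m$, let $S_j$ vanish before the first zone and after the last. Between zones $i$ and $i+1$, let $S_j=\tau$ or $-\tau$ according to the $j$th binary digit of $i$. Interpolate linearly across the zones. Let $\phi^{j,\pm}$ replace $x_1$ by $x_1\pm hS_j(x_1)$ and fix the other coordinates. The zones are chosen as follows.

In case (a), the zones have length $4h$ and are treated as windows, and $\omega=h$. The intervals of $\hat G$ that miss the windows are translated, and the gaps are filled with intervals of lengths in $[h,2h]$. This gives grids $G^{j,\pm}\in\cG$. By \eqref{Fform}, $F(G^{j,\pm})-F(\hat G)=O(Nh)=o(\sqrt N)$. Likewise $\Xi=o_P(\sqrt N)$ in Lemma~\ref{couple}.

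In case (b), the zones have length $h/\omega$, where $1/\omega=s_n(h\sqrt N+\log n)$. Both $h(h\sqrt N+\log n)$ and $\delta_n(h\sqrt N+\log n)$ tend to zero in this case. So $s_n\to\infty$ can be chosen with $h/\omega\to0$ and $\delta_n/\omega\to0$, and \eqref{omega} holds. On the event \eqref{apriori}, at most $O(\delta_n/h)$ intervals of $\hat G$ have $|e_I|>\log2$. A zone placed uniformly in its permitted range meets one of them with probability $O(\delta_n/\omega)$. Hence the zones can be placed deterministically so that, with probability tending to one, they meet none. Then $G^{j,\pm}=\phi^{j,\pm}\hat G$ belongs to $\cG$.

In case (c), the zones have a fixed length and $\omega=h$. Now $\delta_n=o(h)$, so $\sup|\hat e|=o(1)$ on the event \eqref{apriori}, and again $G^{j,\pm}=\phi^{j,\pm}\hat G\in\cG$.

In cases (b) and (c), the two signs move the centers and side lengths of the regions by opposite amounts, and $R$ is unchanged. The first-order terms in \eqref{Fform} cancel, and \eqref{omsum} gives
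\[
F(G^{j,+})+F(G^{j,-})-2F(\hat G)\lesssim Nh^d\sum_C\omega_C^2\lesssim Nh\omega .
\]
This is $o(\sqrt N)$ in case (b) and $O(\sqrt N)$ in case (c). At least one sign therefore increases $F$ by no more than this.

\emph{Step 2: the shifted grids are competitive on average.} Let $w^{j,\pm}=w_{G^\circ}\circ(\phi^{j,\pm})^{-1}$ on the range of $\phi^{j,\pm}$, and zero elsewhere. By Lemma~\ref{cell} and \eqref{wclose}, there is a deterministic sequence $\varepsilon_n'\to0$ such that, on the event in \eqref{attract} and apart from an event of vanishing probability,
\[
G^{j,\pm}\in\cA^{j,\pm}:=\{G\in\cG:\ \|w_G-w^{j,\pm}\|\le\varepsilon_n'h^2\}.
\]
For each $j$ and $n$, choose a deterministic sign that is the better one for $F$ on a part of this event having probability at least $p_0/2-o(1)$. Drop the sign from the notation. By Step 1, Lemma~\ref{couple} and \eqref{near}, the coupled sample satisfies
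\[
M'(\cA^j)\le M+c_4\sqrt N
\]
with probability at least $p_0/3$. In cases (a) and (b) one can take $c_4=1$. Lemma~\ref{var} and Chebyshev's inequality now give
\begin{equation}\label{compete}
EM(\cA^j)\le EM+c_5\sqrt N,\qquad c_5=c_4+\sqrt{12c_1/p_0}.
\end{equation}
With $X_j=\sum_iw^j(x_i)\zeta_i$, the second part of Lemma~\ref{var} gives
\begin{equation}\label{linear}
M(\cA^j)=EM(\cA^j)+X_j+o(\sqrt N)\quad\text{in mean square.}
\end{equation}

\emph{Step 3: their noise terms are separated.} For $j\ne l$, whatever the signs, the two shifts are $+\tau h$ and $-\tau h$ in some order for $x_1$ in a union of intervals of total length at least $0.4$. Let $\mathbf e$ be the first unit vector. If $x$ lies in a region $C$ of $G^\circ$ and has $|u_1|\le\frac14$, then $x\pm\tau h\mathbf e\in C$, and \eqref{wform} gives
\[
w_C(x+\tau h\mathbf e)-w_C(x-\tau h\mathbf e)=2\tau h^2\sqrt{\iota(f)}\sum_bf_{1b}\exp(v_b)u_b+O(h^3).
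\]
The functions $u_b$ are orthogonal on this half of $C$. Summing over regions and using \eqref{curv} yields, for large $n$,
\begin{equation}\label{sep}
\|w^j-w^l\|\ge c_6h^2,\qquad\text{that is,}\qquad E(X_j-X_l)^2\ge c_6^2N,
\end{equation}
where $c_6>0$ does not depend on $m$.

\emph{Step 4: proof of (i).} If (i) fails, then \eqref{attract} holds in case (a) or (b). The vector $(X_j/\sqrt N)_{j\le m}$ is a normalized sum of i.i.d.\ vectors with bounded fourth moments. Along a subsequence it converges, together with its first moments, to a normal vector. By \eqref{compete}, \eqref{linear}, \eqref{sep} and (T4),
\[
EM\le E\min_jM(\cA^j)\le EM+\sqrt N\big\{c_5-cc_6\sqrt{\log m}+o(1)\big\}.
\]
Neither $c_5$ nor $c_6$ depends on $m$, so this is false for large $m$.

\emph{Step 5: proof of (ii).} By (i), only case (c) remains. Suppose that, with probability tending to one, $\hat G$ is within $\varepsilon_n\to0$ of one of $G_1,\dots,G_r$. Pass to a subsequence and discard the members that are within $\varepsilon_n$ of $\hat G$ with vanishing probability. Replace each of the others by a nearby grid in $\cG$ whose strain satisfies \eqref{apriori}. Apply Steps 1--3 with $G^\circ=G_1$ and $m=r+1$.

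By \eqref{sep}, some $j$ has $\|w^j-w_{G_l}\|\ge c_6h^2/2$ for all $l\le r$. All the strains tend to zero, so \eqref{wform} shows that $w^j$ and the $w_{G_l}$ have the same norm up to $o(h^2)$. Put $Y_l=\sum_iw_{G_l}(x_i)\zeta_i$. Along a subsequence, $(X_j,Y_1,\dots,Y_r)/\sqrt N$ tends to a centered normal vector $(X,Y_1^\infty,\dots,Y_r^\infty)$ with equal variances. Therefore
\[
\mathrm{Cov}(X,X-Y_l^\infty)=\tfrac12\Var(X-Y_l^\infty)>0\quad\text{for all $l$.}
\]
Regressing the differences on $X$ shows that, with positive probability, $X-Y_l^\infty<-c_5-1$ for all $l$.

Now \eqref{compete} and \eqref{linear} give $M\le EM+c_5\sqrt N+X_j+o_P(\sqrt N)$. Apply Lemma~\ref{var} to the neighborhoods of $G_1,\dots,G_r$ given by \eqref{wclose}, whose expected minima are at least $EM$. This gives $(F+W)(\hat G)\ge EM+\min_lY_l-o_P(\sqrt N)$. Hence $(F+W)(\hat G)\ge M+\frac12\sqrt N$ with probability bounded away from zero, contradicting \eqref{near}.
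\end{proof}

\section*{Proof of Corollary~\ref{cor}}

\begin{proof}
With \eqref{lam}, $nh^8\to\infty$ for $d\ge4$ and $nh^8\to0$ for $d\le3$. It suffices to show that \eqref{MDL} equals $\mathrm{NLL}+\pen$, for a penalty of the form \eqref{pen}, up to a term free of $G$ and a uniform error $o_P(Nh^2+\sqrt N)$.

The sum $\sum_b\log_2k_b$ is constant up to $O(1)$. Since $n_C/En_C=1+O(Z_C/\sqrt\nu)$, replacing all region and slab counts by their expectations costs $O_P(h^{-d}/\sqrt\nu)=o_P(Nh^2)$. Now $\log_2En_C-\log_2\nu$ and $\log_2En_{z,b}-\log_2(nh)$ are uniformly smooth functions of $(x_C,v_C)$, for any region $C$ in the slab. Distribute each slab term among its regions, with the weights $h^{d-1}\exp(\sum_{a\ne b}v_{C,a})$, which sum to one. Also write
\[
R\log_2R=R\log_2h^{-d}+N\psi_n(h^dR),\qquad\psi_n(z)=\lambda^{-1}z\log_2z .
\]
Up to $O(\log\log n)$, $\log_2h^{-d}=\frac d{d+4}\log_2n$ and $\log_2\nu=\frac4{d+4}\log_2n$. The slab terms contribute $\log_2\nu+O(1)$ per region if $d=1$, and $o(1)$ otherwise. This is \eqref{pen} with $\lambda$ as in \eqref{lam}, and it is the penalty used to define the oracle for MDL.

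In the normal model, put $\Delta(G)=\mathrm{NLL}(G)-\sum_i\ell(y_i,f(x_i))$. By Lemma~\ref{expand}, $\Delta=O_P(N)$ uniformly. Since $\mathrm{RSS}=\sigma^2(\sum_i\zeta_i^2+2\Delta)$,
\[
\frac n2\log\mathrm{RSS}(G)=\frac n2\log\Big(\sigma^2\sum_i\zeta_i^2\Big)+\Delta(G)+O_P(Nn^{-1/2}+N^2/n),
\]
and the error is $o_P(Nh^2)$.

Finally, allow coefficients to be omitted. The coefficients of $g_C$ are within $O(h)$ of those of the tangent plane, which are bounded away from zero. In the notation of the proof of Lemma~\ref{expand}, setting one of them to zero requires $|\gamma|\gtrsim h$, whereas the minimizer of $\Lambda$ is $o(h)$. By convexity and the bound on $\nabla^2\Lambda$, the negative log-likelihood rises by at least a constant times $\nu h^2=\lambda h^{-2}$. The same holds for $\frac n2\log\mathrm{RSS}$, because $\mathrm{RSS}\le\sum_iy_i^2\lesssim n$ with probability tending to one. The saving in code length is only $O(\log n)$. So, with probability tending to one, MDL retains every coefficient in every region of every candidate grid.
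\end{proof}

\end{document}
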